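# Graded Transitivity in Very Expressive Fuzzy Description Logics: 2ExpTime-Completeness and Undecidability under the Kleene–Dienes Implication

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy Description Logics based on min, max, the complement $1-x$ and the Kleene–Dienes implication are usually no harder than their classical counterparts. A prominent example is the logic $\mathrm f_{KD}$-$\mathcal{SHIN}$ of Stoilos, Stamou, Pan, Tzouvaras and Horrocks, in which assertions carry degrees but role axioms do not. We study what happens when role axioms are graded with the same implication. Grading only the role inclusions is known to be harmless. We prove that grading only the transitivity axioms raises the complexity of consistency from ExpTime-complete to 2ExpTime-complete, and that grading both makes it undecidable. Undecidability holds for one fixed RBox, without a TBox, inverse roles or number restrictions, and already with three truth values. A stratification condition restores the 2ExpTime bound. We also show that the regularity condition of OWL 2 does not ensure decidability for role chain axioms graded in this way. The upper bound concerns witnessed models, as in the original logic. The lower bounds hold for witnessed and for arbitrary models.

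## 1. Introduction

Ontologies for multimedia, medicine and the Semantic Web often involve relations that hold only to a degree, such as being near to, similar to or part of something. Fuzzy Description Logics (DLs) represent such relations by roles with values in $[0,1]$. Stoilos et al. (2007) gave a tableaux algorithm for $\mathrm f_{KD}$-$\mathcal{SHIN}$, which has transitive and inverse roles, role hierarchies and number restrictions. Their central observation is that a value restriction on a transitive role propagates along a path with its degree unchanged.

In that logic a role axiom either holds or fails. The authors note that they differ here from Straccia (2005), who gives an inclusion axiom a degree by means of a fuzzy implication. Later ontology languages allow such degrees. Bobillo and Straccia (2011), for instance, illustrate Fuzzy OWL 2 with the axiom

$$\langle \mathsf{isFriendOf}\ \mathsf{isFriendOf}\sqsubseteq \mathsf{isFriendOf}\ge 0.75\rangle ,$$

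which says that friendship is transitive to degree at least $0.75$. Under the Kleene–Dienes implication, it means that two consecutive friendships of degree above $0.25$ yield one of degree at least $0.75$.

Such axioms look harmless, because reasoning still needs only polynomially many degrees. In this paper we show that they are not. The complexity of knowledge base consistency is as follows.

| | transitivity ungraded | transitivity graded |
|---|---|---|
| **inclusions ungraded** | ExpTime-complete (known) | **2ExpTime-complete** |
| **inclusions graded** | ExpTime-complete (known) | **undecidable**, but **2ExpTime-complete** for stratified RBoxes |

The 2ExpTime lower bound (Theorem 4.7) uses inverse roles, an acyclic ungraded hierarchy and polynomially many degrees. The undecidability result (Theorem 5.4) uses a fixed cyclic hierarchy, the degrees $1/2$ and $1$, and no inverse roles. Neither uses a TBox, number restrictions, or any role chain other than transitivity. The second construction also yields a fixed set of graded chain axioms that is regular in the sense of OWL 2 and has an undecidable consistency problem (Theorem 5.6).

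Section 2 recalls $\mathrm f_{KD}$-$\mathcal{SHIN}$ and the results that we use. Section 3 introduces graded role axioms. Section 4 proves the two 2ExpTime bounds, and Section 5 proves undecidability. Section 6 discusses related work and Section 7 concludes.

## 2. Preliminaries

### 2.1 The $\mathrm f_{KD}$-$\mathcal{SHIN}$ DL

A *role* is a role name or its inverse, and we identify $R^{--}$ with $R$. An interpretation consists of a nonempty domain $\Delta$ together with an element for each individual name, a function $\Delta\to[0,1]$ for each concept name and a function $\Delta^2\to[0,1]$ for each role name. We omit the superscript that names the interpretation. Put $R^-(x,y)=R(y,x)$. The constructors $\top,\bot,\neg,\sqcap,\sqcup$ are interpreted by $1$, $0$, $1-x$, $\min$, $\max$, and

$$(\exists R.C)(x)=\sup_y\min(R(x,y),C(y)),\qquad (\forall R.C)(x)=\inf_y\max(1-R(x,y),C(y)),$$

$$({\ge}\,p\,R)(x)=\sup_{y_1,\dots,y_p\text{ distinct}}\ \min_i R(x,y_i),\qquad {\le}\,p\,R=\neg({\ge}\,(p+1)\,R).$$

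We write $C\to D$ for $\neg C\sqcup D$. For a word $w=R_1\cdots R_m$ we write $\exists w.C$ for $\exists R_1.\cdots\exists R_m.C$.

A knowledge base has three finite parts.

- The *ABox* contains assertions $(a:C)\bowtie n$, $(\langle a,b\rangle:R)\bowtie n$ and $a\neq b$, where ${\bowtie}\in\{\ge,>,\le,<\}$ and $n\in[0,1]$ is rational.
- The *TBox* contains inclusions $C\sqsubseteq D$, meaning that $C(x)\le D(x)$ for all $x$. We allow arbitrary $C$ and $D$.
- The *RBox* contains *ungraded* axioms $R\sqsubseteq S$ and $\mathsf{Trans}(R)$. They mean that $R(x,y)\le S(x,y)$ and $R(x,z)\ge\min(R(x,y),R(y,z))$, respectively, for all $x,y,z$.

A model is *witnessed* if the suprema and infima above are attained whenever they range over a nonempty set. Following Stoilos et al. (2007), we call a knowledge base *consistent* if it has a witnessed model. Our lower bounds do not depend on this convention. They extract solutions from arbitrary models, and the models they construct take finitely many degrees and are therefore witnessed.

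### 2.2 Classical Results

We use three published results.

**(F1)** Consistency of classical $\mathcal{SHIQ}$ knowledge bases, with general concept inclusions and numbers in binary, is in ExpTime (Tobies, 2001). This covers $\mathcal{SHIN}$.

**(F2)** Alternating exponential space equals 2ExpTime (Chandra, Kozen, & Stockmeyer, 1981).

**(F3)** A *domino system* is a finite set $\Theta$ with relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$. It is undecidable whether there is a map $\tau:\mathbb Z^2\to\Theta$ with $(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}$ and $(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}$ for all $i,j$ (Berger, 1966). By compactness, such a tiling exists iff every finite square can be tiled.

## 3. The $\mathrm f_{KD}$-$\mathcal{SHIN}^{g}$ DL

We now read role axioms with the implication $\max(1-a,b)$ that already interprets value restrictions.

**Definition 3.1.** A *graded chain axiom* has the form $\langle R_1\cdots R_m\sqsubseteq S\ge n\rangle$, with $m\ge1$ and $n\in(0,1]$ rational. It holds if $\max(1-\min_iR_i(x_{i-1},x_i),\,S(x_0,x_m))\ge n$ for all $x_0,\dots,x_m$. Equivalently,

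$$R_i(x_{i-1},x_i)>1-n\ \text{ for all } i\quad\Longrightarrow\quad S(x_0,x_m)\ge n. \tag{$*$}$$

The case $m=1$ is a *graded inclusion*. The case $\langle RR\sqsubseteq R\ge n\rangle$ is a *graded transitivity axiom*, written $\langle\mathsf{Trans}(R)\ge n\rangle$. The logic $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ adds these two kinds of axioms to $\mathrm f_{KD}$-$\mathcal{SHIN}$.

No other chain axioms belong to $\mathrm f_{KD}$-$\mathcal{SHIN}^g$. Observe that $\langle\mathsf{Trans}(R)\ge1\rangle$ implies $\mathsf{Trans}(R)$.

**Example 3.2.** Let $R(x_i,x_{i+1})=1$ and $R(x_i,x_{i+2})=1/2$ on the elements $x_0,\dots,x_3$, with all other values $0$. This satisfies $\langle\mathsf{Trans}(R)\ge1/2\rangle$. If $A$ is $0$ at $x_3$ and $1$ elsewhere, then $\forall R.A$ has value $1$ at $x_0$ but only $1/2$ at $x_1$. So the usual propagation of value restrictions is unsound.

Now assume $\langle\mathsf{Trans}(R)\ge1\rangle$ and $R(x_0,x_1)=R(x_1,x_2)=0.1$. Then $(\forall R.A)(x_0)\ge0.6$ forces $A(x_2)\ge0.6$, although neither edge is strong enough to carry the restriction. So the usual propagation is also incomplete. ◇

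An axiom of $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ is equivalent to the one obtained by inverting all its roles. In the next definition and in Section 4.1, we assume that RBoxes are closed under this operation.

**Definition 3.3.** The *role graph* has an edge from $R$ to $S$ for each inclusion of $R$ in $S$, graded or not. A role is *simple* if it cannot be reached, in zero or more steps, from a role with a transitivity axiom of either kind. As usual, number restrictions may use only simple roles.

An RBox is *stratified* if no strongly connected component of its role graph contains both

1. the two sides of a graded inclusion, and
2. a role with a graded transitivity axiom of degree greater than $1/2$.

In particular, an RBox is stratified if its inclusions are all ungraded, if its role graph is acyclic, or if its graded transitivity axioms all have degree at most $1/2$.

## 4. Reasoning with Graded Transitive Roles

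### 4.1 A Decision Procedure for Stratified RBoxes

Let $\Sigma$ be an $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ knowledge base. Using negation, we eliminate $\bot,\sqcup,\forall$ and $\le$ from its concepts. We first apply the translation into cuts of Straccia (2004) and Bobillo et al. (2006).

Let $\mathcal N$ consist of $0,1/2,1$, the degrees in $\Sigma$ and their complements. Let $\mathcal V$ consist of $\mathcal N$ and the midpoints of consecutive members of $\mathcal N$. For $v\in\mathcal V\setminus\{1\}$, let $v^+$ be the next member of $\mathcal V$.

For each role $R$ of $\Sigma$ (inverses included) and each $v\in\mathcal V\setminus\{0\}$, introduce a classical role $R_v$, with $(R_v)^-=(R^-)_v$. We call $R_v$ a *symbol* of *index* $v$. It stands for the pairs of $R$-degree at least $v$. Consider the following productions.

| | production | present for |
|---|---|---|
| (P1) | $R_v\to R_{v^+}$ | all $R$ and all $v<1$ |
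| (P2) | $S_v\to R_v$ | $R\sqsubseteq S$ and all $v$ |
| (P3) | $R_v\to R_vR_v$ | $\mathsf{Trans}(R)$ and all $v$ |
| (P4) | $S_n\to R_{(1-n)^+}$ | $\langle R\sqsubseteq S\ge n\rangle$ |
| (P5) | $R_n\to R_{(1-n)^+}R_{(1-n)^+}$ | $\langle\mathsf{Trans}(R)\ge n\rangle$ |

The classical knowledge base $\Sigma'$ contains the role axiom $w\sqsubseteq X$ for each production $X\to w$. It has a concept name $[C,v]$ for each subconcept $C$ of $\Sigma$ and each $v\in\mathcal V\setminus\{0\}$, subject to

$$[A,v^+]\sqsubseteq[A,v]\ \ (v<1),\qquad[\top,v]\equiv\top,\qquad[\neg C,v]\equiv\neg[C,(1-v)^+],$$

$$[C\sqcap D,v]\equiv[C,v]\sqcap[D,v],\qquad[\exists R.C,v]\equiv\exists R_v.[C,v],\qquad[{\ge}\,p\,R,v]\equiv{\ge}\,p\,R_v .$$

Each TBox axiom $C\sqsubseteq D$ contributes $[C,v]\sqsubseteq[D,v]$ for all $v$.

Over $\mathcal V$, an assertion $\phi\bowtie n$ is either constantly true, constantly false, or equivalent to $\phi\ge v$ or to its negation for some $v>0$. Accordingly, it is dropped or becomes $a:\bot$, $a:[C,v]$, $a:\neg[C,v]$ or $\langle a,b\rangle:R_v$. The negation of $\langle a,b\rangle:R_v$ is expressed by $a:F$, $b:\neg F'$ and $F\sqsubseteq\forall R_v.F'$, with fresh names $F,F'$. Inequalities between individuals are kept.

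**Lemma 4.1.** $\Sigma'$ has polynomial size, and it is consistent iff $\Sigma$ is.

*Proof.* The size bound is clear. Let $\rho:[0,1]\to\mathcal V$ fix $\mathcal N$ and send each open gap of $\mathcal N$ to its midpoint. This map is monotone, so it commutes with min and with attained suprema. It also commutes with $1-x$ and preserves all comparisons with members of $\mathcal N$. Hence applying $\rho$ to a witnessed model of $\Sigma$ gives a $\mathcal V$-valued model.

On $\mathcal V$, the condition $r>1-n$ is equivalent to $r\ge(1-n)^+$. By $(*)$, the cuts of a $\mathcal V$-valued model therefore give a model of $\Sigma'$, with $F=\{a\}$ and $F'$ the complement of $\{b\}$ for each negated role assertion.

Conversely, take a model of $\Sigma'$. Let $A(x)$ be the largest $v$ with $x\in[A,v]$, or $0$ if there is none, and define roles in the same way. Induction on $C$ shows that $C(x)\ge v$ iff $x\in[C,v]$. Thus we obtain a $\mathcal V$-valued, and so witnessed, model of $\Sigma$. ∎

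Without (P5), $\Sigma'$ is a $\mathcal{SHIN}$ knowledge base, which gives the known ExpTime bound. With (P5) we must control the language $L(X)$ of all words of symbols derivable from $X$, including $X$ itself.

**Lemma 4.2.** If the RBox is stratified, a nondeterministic finite automaton for each $L(X)$ can be computed in exponential time.

*Proof.* Draw an edge from $X$ to $Y$ whenever $Y$ occurs on the right of a production for $X$. Fix a strongly connected component $K$ of this graph. The roles underlying its symbols lie in one component of the role graph. Call a production *internal* if all its symbols are in $K$. Write $X\Rightarrow_1Y$ if $Y$ is derivable from $X$ by zero or more productions (P1), (P2), (P4).

*Claim.* If some internal production is binary, there is $T\in K$ such that every $Z\in K$ satisfies $T\Rightarrow_1Z$ and derives $TT$.

Call a production (P5) *high* if $n>1/2$. Every other binary production $X\to YY$ satisfies $X\Rightarrow_1Y$. This is trivial for (P3). For (P5) with $n\le1/2$ it follows from $(1-n)^+>n$. So if no internal production is high, any two symbols of $K$ are related by $\Rightarrow_1$. We may then take $T=Y$ for any internal production $X\to YY$.

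Otherwise choose an internal high production $R_n\to TT$ with $n$ largest. Here $T=R_u$ and $u=(1-n)^+$. By stratification, no production (P4) is internal. Thus only (P2) changes the role within $K$, and only high productions decrease the index. Each internal high production leads from an index at most $n$ to an index at least $u$.

Let $Z=S_v\in K$. A path in $K$ from $T$ to $Z$ shows that $v\ge u$, and a path from $Z$ to $R_n$ shows that $v\le n$. The same paths give chains of ungraded inclusions between $R$ and $S$ in both directions. Since (P2) is available at every index,

$$T\Rightarrow_1R_v\Rightarrow_1Z\qquad\text{and}\qquad Z\Rightarrow_1R_v\Rightarrow_1R_n\to TT .$$

This proves the claim.

For $Z\in K$, let $B(Z)$ be the union, over all $Y\in K$ with $Z\Rightarrow_1Y$, of the following languages:

- $\{Y\}$;
- $L(Y')$, for each production $Y\to Y'$ with $Y'\notin K$;
- $L(Y')L(Y')$, for each production $Y\to Y'Y'$ with $Y'\notin K$.

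If no internal production is binary, then $L(Z)=B(Z)$. Otherwise

$$L(Z)=B(Z)\ \cup\ B(T)\,B(T)^+ .$$

For $\supseteq$, the claim shows that $Z$ derives $T^j$ for every $j\ge2$. For $\subseteq$, reorder a derivation so that the internal productions come first. These produce a word $Y_1\cdots Y_j$ over $K$. If $j=1$, the final word is in $B(Z)$. If $j\ge2$, each $Y_i$ contributes a word of $B(T)$, because $T\Rightarrow_1Y_i$.

These equations build a regular expression for $L(Z)$ from polynomially many copies of expressions for lower components. There are polynomially many components, so the expressions, and hence the automata, have exponential size. ∎

**Lemma 4.3.** Consistency of $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ knowledge bases with stratified RBoxes is in 2ExpTime.

*Proof.* Split each equivalence for $[\exists R.C,v]$ into

$$[\exists R.C,v]\sqsubseteq\exists R_v.[C,v]\qquad\text{and}\qquad\neg[\exists R.C,v]\sqsubseteq\forall R_v.\neg[C,v].$$

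Every value restriction now occurs in an axiom $F\sqsubseteq\forall X.F'$, where $F,F'$ are literals. For each such axiom take an automaton for $L(X)$ and fresh names $A_q$ for its states. Replace the axiom by $F\sqsubseteq A_q$ for initial $q$, by $A_q\sqsubseteq\forall Y.A_{q'}$ for transitions $(q,Y,q')$, and by $A_q\sqsubseteq F'$ for final $q$. Delete the role axioms that come from binary productions. The result $\Sigma''$ is a classical $\mathcal{SHIN}$ knowledge base of exponential size.

A model of $\Sigma'$ extends to a model of $\Sigma''$. Interpret $A_q$ by the ends of the paths that start in $F$ and whose label can take the automaton from an initial state to $q$.

Conversely, in a model of $\Sigma''$, enlarge each $X$ to the set of all pairs joined by a path with label in $L(X)$. This respects inverses, since the productions are closed under inversion, and it satisfies all productions. Existential restrictions and role assertions are preserved because roles only grow. The cuts of simple roles do not change, since their languages contain only single symbols, whose inclusions were retained. Hence number restrictions are preserved. Finally, the automaton axioms give $F\sqsubseteq\forall X.F'$. So we obtain a model of $\Sigma'$.

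The lemma follows from Lemma 4.1 and (F1). ∎

### 4.2 A Matching Lower Bound

We represent a tape of length $2^k$ by the leaves of a binary tree. The difficulty is to link each leaf to the leaf with the same address in the next tree, and to no other leaf. We do this with $k$ layers of transitive roles. Each layer ignores the tree edges of earlier layers, whose degrees are too low, but sees the links that those layers have derived.

Fix $k\ge1$ and put $e_i=i/(2k+2)$, so that $0=e_0<e_1<\dots<e_k<1/2$. Let $b,c,\pi$ range over $\{0,1\}$, put $\bar\pi=1-\pi$, and let $1\le i\le k$. The RBox $\mathcal R_k$ consists of

$$(D^b_{i,\pi})^-\sqsubseteq S^b_{i,\pi},\qquad D^b_{i,\bar\pi}\sqsubseteq S^b_{i,\pi},\qquad N_\pi\sqsubseteq S^b_{1,\pi},\qquad S^c_{i-1,\pi}\sqsubseteq S^b_{i,\pi}\ \ (i\ge2),$$

$$\langle\mathsf{Trans}(S^b_{i,\pi})\ge1-e_{i-1}\rangle,\qquad D^b_{i,\pi}\sqsubseteq U,\qquad N_\pi\sqsubseteq U,\qquad\langle\mathsf{Trans}(U)\ge1\rangle .$$

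Here $U$ is an ordinary role name. The inclusions are ungraded and acyclic.

An *address* is a binary word of length at most $k$. A *$\pi$-tree* in an interpretation is a family $(x_\alpha)$, indexed by addresses, such that $D^b_{i,\pi}(x_\alpha,x_{\alpha b})>e_{i-1}$ whenever $|\alpha|=i-1$.

**Lemma 4.4.** In a model of $\mathcal R_k$, let $(x_\alpha)$ be a $\pi$-tree and $(y_\alpha)$ a $\bar\pi$-tree with $N_\pi(x_\varepsilon,y_\varepsilon)>1/2$. Then $S^b_{i,\pi}(x_{\alpha b},y_{\alpha b})>1/2$ whenever $|\alpha|=i-1$.

*Proof.* We use induction on $i$. The inclusions give $S^b_{i,\pi}(x_\alpha,y_\alpha)>1/2$, from the assumption on $N_\pi$ if $i=1$ and from the induction hypothesis otherwise. So the three pairs $(x_{\alpha b},x_\alpha)$, $(x_\alpha,y_\alpha)$ and $(y_\alpha,y_{\alpha b})$ have $S^b_{i,\pi}$-degree above $e_{i-1}$. Two applications of $(*)$ give $S^b_{i,\pi}(x_{\alpha b},y_{\alpha b})\ge1-e_{i-1}>1/2$. ∎

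Next we show that no other links between leaves are forced. Let $\mathcal F$ be a rooted tree, and let $\pi(f)$ be the parity of the depth of its node $f$. On the set of pairs $(f,\alpha)$, with $\alpha$ an address, put

- $D^b_{i,\pi(f)}((f,\alpha),(f,\alpha b))=e_i$ for $|\alpha|=i-1$;
- $N_{\pi(f)}((f,\varepsilon),(g,\varepsilon))=1$ for each child $g$ of $f$.

All other values of these roles are $0$, and $U$ is constantly $1$.

**Lemma 4.5.** This interpretation extends to a model of $\mathcal R_k$ with finitely many degrees in which, for $|\alpha|=|\beta|=k$, we have $S^b_{k,\pi}((f,\alpha),(g,\beta))>0$ only if $g$ is a child of $f$ and $\alpha=\beta$.

*Proof.* For each $\pi$ we define three kinds of pairs, each with a tag and a weight.

| kind | pair | condition | tag | weight |
|---|---|---|---|---|
| up | $((f,\alpha c),(f,\alpha))$ | $\pi(f)=\pi$ | $\alpha c$ | $e_{\lvert\alpha\rvert+1}$ |
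| down | $((f,\alpha),(f,\alpha c))$ | $\pi(f)=\bar\pi$ | $\alpha c$ | $e_{\lvert\alpha\rvert+1}$ |
| crossing | $((f,\alpha),(g,\beta))$ | $\pi(f)=\pi$, $g$ is a child of $f$, and one of $\alpha,\beta$ is a prefix of the other | the longer of $\alpha,\beta$ | $1$ |

Let $S^b_{i,\pi}$ give such a pair its weight if the tag is shorter than $i$, or has length $i$ and ends in $b$. All other values are $0$. The inclusions, the axiom for $U$ and the statement about leaves are immediate.

It remains to check transitivity of $S^b_{i,\pi}$. Its pairs of degree above $e_{i-1}$ are its crossing pairs, and the up and down pairs whose tag has length $i$ and ends in $b$. Two such up pairs cannot be consecutive, because of the lengths of their addresses. The same holds for two down pairs. Parity excludes all remaining combinations except up followed by crossing, and crossing followed by down.

In the first case the pairs are $((f,\alpha b),(f,\alpha))$ and $((f,\alpha),(g,\beta))$, with $|\alpha|=i-1$. By the condition on the second tag, either $\beta$ is a prefix of $\alpha$ or $\beta=\alpha b$. Hence $((f,\alpha b),(g,\beta))$ is a crossing pair with tag $\alpha b$, and it has degree $1$. The second case is symmetric. ∎

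By (F2), it is 2ExpTime-hard to decide whether an alternating machine $M$ accepts the blank tape, given $M$ and $k$ in unary, where all computations of $M$ halt and stay within cells $0,\dots,2^k-1$. The input word is absorbed into the finite control. The machine starts in state $q_0$ at cell $0$. Its transitions are triples $(q',s',m)\in\delta(q,s)$ with $m=\pm1$. A configuration without transitions accepts iff its state is universal.

We use concept names $\mathsf{Lev}_0,\dots,\mathsf{Lev}_k$ for the length of an address and $X_1,\dots,X_k$ for its bits. The names $\mathsf{Cell}_s$ and $\mathsf{Old}_s$ give the present and previous content of a cell. The *control names* are

- $\mathsf{Par}$ for the parity of a configuration and $\mathsf{Ini}$ for the initial one;
- $\mathsf{St}_q$, $\mathsf{Rd}_s$ and $\mathsf{Wr}_s$ for the state, the scanned symbol and the symbol last written;
- $H_1,\dots,H_k$ and $H'_1,\dots,H'_k$ for the present and previous head position.

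For a name $A$, put $A^1=A$ and $A^0=\neg A$. Expressions such as $(X=H)$ and $(H=H'+m)$ denote the usual Boolean concepts of polynomial size on $k$-bit numbers. Let $G$ be the conjunction of all instances of the following.

1. $A\sqcup\neg A$ for every name $A$, and Boolean concepts stating that exactly one name holds in each of the families $\mathsf{Lev},\mathsf{St},\mathsf{Rd},\mathsf{Wr},\mathsf{Cell}$.
2. $\forall D^b_{i,\pi}.(\mathsf{Lev}_i\sqcap X_i^b)$, and $Z\to\forall D^b_{i,\pi}.Z$ for each literal $Z$ over the control names and $X_1,\dots,X_{i-1}$.
3. $\mathsf{Lev}_k\sqcap\mathsf{Ini}\to\mathsf{Cell}_{\text{blank}}$, and $\mathsf{Lev}_k\sqcap\mathsf{Rd}_s\sqcap(X=H)\to\mathsf{Cell}_s$.
4. $\mathsf{Lev}_k\sqcap\neg\mathsf{Ini}\sqcap\big((\mathsf{Wr}_s\sqcap(X=H'))\sqcup(\mathsf{Old}_s\sqcap\neg(X=H'))\big)\to\mathsf{Cell}_s$.
5. $\mathsf{Lev}_k\sqcap\mathsf{Par}^\pi\sqcap\mathsf{Cell}_s\to\forall S^b_{k,\pi}.(\mathsf{Lev}_k\to\mathsf{Old}_s)$.
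6. $H_j^b\to\forall N_\pi.(H'_j)^b$.
7. $\mathsf{Lev}_0\sqcap\mathsf{Par}^\pi\sqcap\mathsf{St}_q\sqcap\mathsf{Rd}_s\to\mathit{Move}_{\pi,q,s}$. Here $\mathit{Move}_{\pi,q,s}$ is the conjunction (for universal $q$) or disjunction (for existential $q$), over all $(q',s',m)\in\delta(q,s)$, of
$$\exists N_\pi.\big(\mathsf{Lev}_0\sqcap\mathsf{Par}^{\bar\pi}\sqcap\neg\mathsf{Ini}\sqcap\mathsf{St}_{q'}\sqcap\mathsf{Wr}_{s'}\sqcap(H=H'+m)\big).$$

Let $G_i$ be the conjunction, over $\pi$ and $b$, of $\mathsf{Lev}_{i-1}\sqcap\mathsf{Par}^\pi\to\exists D^b_{i,\pi}.\top$. The ABox $\mathcal A_M$ consists of

$$(\langle a,a\rangle:U)\ge1,\qquad(a:\forall U.G_i)\ge e_i\quad(1\le i\le k),$$

$$\big(a:\mathsf{Lev}_0\sqcap\mathsf{Par}^0\sqcap\mathsf{Ini}\sqcap\mathsf{St}_{q_0}\sqcap(H=0)\sqcap\forall U.G\big)\ge1 .$$

**Lemma 4.6.** $\mathcal A_M$ is consistent with respect to $\mathcal R_k$ iff $M$ accepts.

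*Proof.* Suppose that $M$ accepts, and apply Lemma 4.5 to an accepting computation tree $\mathcal F$. Give the concept names values in $\{0,1\}$ according to their meanings, with the control names of $(f,\alpha)$ determined by $f$. Where a meaning does not apply, let bits and $\mathsf{Old}_s$ be $0$, and let $\mathsf{Cell}$ and $\mathsf{Wr}$ indicate the blank. Item 5 has value $1$ by Lemma 4.5, and the other items have value $1$ by construction. Each $G_i$ has value at least $e_i$ everywhere. Interpreting $a$ as $(\text{root},\varepsilon)$ gives a model.

Conversely, take any model. Call $x$ *reached* if $U(a,x)=1$. Then $a$ is reached. By the axioms for $U$, so is every element joined to a reached one by a $D$- or $N$-edge of positive degree leaving the latter. At a reached element, $G$ has value $1$ and $G_i$ has value at least $e_i$. In particular, all concept names take values in $\{0,1\}$ there. We also use that $(\forall R.C)(x)=1$ and $R(x,y)>0$ imply $C(y)=1$.

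Let $x$ be reached and satisfy $\mathsf{Lev}_0\sqcap\mathsf{Par}^\pi$. Since $e_i>e_{i-1}$, the concepts $G_i$ and item 2 supply a $\pi$-tree $(x_\alpha)$ of reached elements with $x_\varepsilon=x$. Fix one such tree for each $x$. Every leaf $x_\alpha$ satisfies $\mathsf{Lev}_k$, has address bits $\alpha$, and agrees with $x$ on the control names. Thus $x$ describes a configuration, whose tape is read from the leaves. By item 3, $\mathsf{Rd}$ gives its scanned symbol, and $a$ describes the initial configuration.

Suppose the existential restriction in item 7 for $(q',s',m)$ has value $1$ at $x$. Then there is $y$ at which both $N_\pi(x,y)$ and the filler exceed $1/2$. This $y$ is reached, so the filler has value $1$. By item 6, the previous head position at $y$ is the head position at $x$. By Lemma 4.4 and item 5, each leaf $y_\alpha$ satisfies $\mathsf{Old}_s$ for the content $s$ of $x_\alpha$. By item 4, $y$ therefore describes the successor configuration under $(q',s',m)$.

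Item 7 supplies all successors of a universal configuration and some successor of an existential one. By induction on the length of the longest remaining computation, every configuration obtained in this way from $a$ is accepting. ∎

The reduction takes polynomial time, so Lemmas 4.3 and 4.6 give the following.

**Theorem 4.7.** *Consistency of $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ knowledge bases with stratified RBoxes is 2ExpTime-complete. Hardness holds with an empty TBox, no number restrictions, and an acyclic hierarchy of ungraded inclusions.*

Since ExpTime $\ne$ 2ExpTime, there is no polynomial-time reduction of this problem to consistency in classical $\mathcal{SHIQ}$ or in $\mathrm f_{KD}$-$\mathcal{SHIN}$.

## 5. Adding Graded Role Hierarchies

We now drop stratification. In this section, all RBoxes consist of graded chain axioms of degree $1$ or $1/2$ without inverse roles.

Call a pair *$R$-strong* if its $R$-degree exceeds $1/2$, and *$R$-weak* if that degree is at least $1/2$. By $(*)$, every model obeys three rules.

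- Every $R$-strong pair is $R$-weak.
- If the premises of an axiom of degree $1$ are weak, its conclusion is strong.
- If the premises of an axiom of degree $1/2$ are strong, its conclusion is weak.

Consider a directed graph whose edges are labelled by role names. Its *closure* is the least family of strong and weak pairs that obeys these rules and makes each $R$-edge $R$-strong. Two facts follow directly.

**(C1)** A map into a model of the RBox that sends $R$-edges to $R$-strong pairs preserves all strong and weak pairs of the closure.

**(C2)** Giving degree $1$ to the strong pairs of the closure, $1/2$ to its other weak pairs and $0$ to all remaining pairs yields a model of the RBox.

### 5.1 Folding a Path into a Grid

We cut an infinite path into rows of increasing length and link consecutive rows by reflection. A *point* is a pair $(t,p)$ of integers with $0\le p\le t$. It lies in *row* $t$, its *mirror* is $(t+1,t-p)$, and its *phase* is $(t\bmod6,\,p\bmod3)$.

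**Definition 5.1.** Assign to each phase $\varphi$ a role name $M_\varphi$ and nonempty words $\mathit{step}_\varphi$ and $\mathit{turn}_\varphi$ of role names. The associated *snake* is the infinite path that joins each point $(t,p)$ of phase $\varphi$

- to $(t,p+1)$ by a path labelled $\mathit{step}_\varphi$, if $p<t$;
- to $(t+1,0)$ by a path labelled $\mathit{turn}_\varphi$, if $p=t$.

Intermediate vertices are new. The assignment is a *mirror system* for an RBox if the closure of the snake has the following property: whenever $x$ is a point of phase $\varphi$ and $y$ is a point in a row of the opposite parity, $(x,y)$ is $M_\varphi$-weak iff $y$ is the mirror of $x$.

Given a mirror system for $\mathcal R$, let $\mathcal R^U$ extend $\mathcal R$ by $\langle\mathsf{Trans}(U)\ge1\rangle$ and by $\langle R\sqsubseteq U\ge1\rangle$ for each $R$ in a step or turn word. Here $U$ is a fresh role name.

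**Lemma 5.2.** If $\mathcal R$ has a mirror system, then it is undecidable, given an $\mathcal{ALC}$ concept $C$, whether $\{(a:C)\ge1\}$ is consistent with respect to $\mathcal R^U$. This remains true if models may take only the values $0,1/2,1$.

*Proof.* We reduce from (F3). Place the point $(t,p)$ at height $t$ and in column

$$\kappa(t,p)=\begin{cases}p-t/2&\text{if }t\text{ is even},\\(t-1)/2-p&\text{if }t\text{ is odd}.\end{cases}$$

Even rows run to the right and odd rows to the left. Since $\kappa(t+1,t-p)=\kappa(t,p)$, the mirror of a point lies directly above it. Row $t$ occupies columns $-\lceil t/2\rceil,\dots,\lfloor t/2\rfloor$, so the points cover arbitrarily large squares.

Use concept names $\mathsf{Ph}_\varphi$, $\mathsf{Tile}_d$, $\mathsf{First}$, $\mathsf{Pen}$ (penultimate) and $\mathsf{End}$. For $\varphi=(r,i)$ and $d\in\Theta$, define the following abbreviations.

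- $\mathit{Any}$ is the disjunction of all $\mathsf{Tile}_{d'}$.
- $\mathit{Above}_d$ is the disjunction of the $\mathsf{Tile}_{d'}$ with $(d,d')\in\mathit{Ver}$.
- $\mathit{Other}_\varphi$ is the disjunction of the $\mathsf{Ph}_{(r',i')}$ with $r'\not\equiv r\pmod2$.
- $\mathit{Next}_{\varphi,d}$ is the conjunction of $\mathsf{Ph}_{(r,i+1)}$ with the disjunction of the $\mathsf{Tile}_{d'}$ such that $(d,d')\in\mathit{Hor}$ (for even $r$) or $(d',d)\in\mathit{Hor}$ (for odd $r$).

Let $G$ be the conjunction of all instances of

1. $\neg\mathsf{Tile}_d\sqcup\neg\mathsf{Tile}_{d'}$, for $d\ne d'$;
2. $\mathsf{Ph}_\varphi\sqcap\mathsf{Tile}_d\sqcap\neg\mathsf{End}\to\exists\mathit{step}_\varphi.\mathit{Next}_{\varphi,d}$;
3. $\mathsf{Ph}_\varphi\sqcap\mathsf{Tile}_d\sqcap\mathsf{Pen}\to\exists\mathit{step}_\varphi.(\mathit{Next}_{\varphi,d}\sqcap\mathsf{End})$;
4. $\mathsf{Ph}_\varphi\sqcap\mathsf{End}\to\exists\mathit{turn}_\varphi.(\mathsf{Ph}_{(r+1,0)}\sqcap\mathsf{First}\sqcap\mathit{Any})$;
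5. $\mathsf{Ph}_\varphi\sqcap\mathsf{Tile}_d\to\forall M_\varphi.(\mathit{Other}_\varphi\to\neg\mathsf{End}\sqcap\mathit{Above}_d)$;
6. $\mathsf{Ph}_\varphi\sqcap\mathsf{First}\to\forall M_\varphi.(\mathit{Other}_\varphi\to\mathsf{Pen})$.

Put $C=\mathsf{Ph}_{(0,0)}\sqcap\mathsf{First}\sqcap\mathsf{End}\sqcap\mathit{Any}\sqcap G\sqcap\forall U.G$.

Suppose that a tiling $\tau$ exists. Interpret the roles on the snake by (C2), and let $U$ be constantly $1$. At the point $(t,p)$, give value $1$ to its phase and to the tile $\tau(\kappa(t,p),t)$. Give value $1$ to $\mathsf{First}$, $\mathsf{Pen}$ and $\mathsf{End}$ when $p=0$, $p=t-1$ and $p=t$, respectively. All other values of concept names, including those at intermediate vertices, are $0$. Item 1 clearly has value $1$ everywhere. So do items 2–4, because the edges of the snake have degree $1$, and items 5 and 6, by Definition 5.1. Hence $C$ has value $1$ at $(0,0)$ in a three-valued model.

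Conversely, take any model, and say that $x$ *satisfies* $D$ if $D(x)>1/2$. Satisfaction treats $\sqcap$ and $\sqcup$ classically. No element satisfies both $D$ and $\neg D$, so modus ponens is valid. An element satisfying $\exists R.D$ has an $R$-strong successor satisfying $D$. If an element satisfies $\forall R.D$, then all its $R$-weak successors satisfy $D$.

We construct, along the snake, a map $h$ into the model that sends edges to strong pairs. We ensure that $h(t,p)$ satisfies its phase and some tile, that it satisfies $\mathsf{First}$ if $p=0$, and that it satisfies $\mathsf{End}$ if $p=t$. Start with $h(0,0)=a$. By the axioms for $U$, every element in the image of $h$ satisfies $G$. By item 1, the tile at each point is unique.

Suppose that row $t$ has been mapped. Item 4 extends $h$ to $(t+1,0)$. Now suppose that $h$ is defined up to $(t+1,q)$, with $q\le t$. This point is the mirror of $(t,t-q)$. Since there are no inverse roles, the derivation of their link in the closure uses only the edges between them. So (C1) applies to the part of the snake already mapped. By item 5, $h(t+1,q)$ satisfies $\neg\mathsf{End}$, and its tile fits above the tile of $h(t,t-q)$.

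If $q<t$, extend $h$ by item 2. If $q=t$, then $h(t+1,q)$ satisfies $\mathsf{Pen}$ by item 6, and item 3 extends $h$ and completes the row. In both cases the new tile fits horizontally.

All points are thus tiled correctly. Hence every finite square can be tiled, and so can the plane. ∎

### 5.2 Undecidability of $\mathrm f_{KD}$-$\mathcal{SHIN}^g$

Transitivity alone lets a link grow freely at either end. A cycle of three graded inclusions forces it to grow at the two ends in turn. Let $\mathcal R_{\mathrm{cyc}}$ consist of

$$\langle\mathsf{Trans}(P^\pi_j)\ge1\rangle,\qquad\langle P^\pi_j\sqsubseteq P^\pi_{j+1}\ge\tfrac12\rangle,\qquad\langle E_{j_0,j_1}\sqsubseteq P^\pi_{j_\pi}\ge\tfrac12\rangle,$$

for all $\pi\in\{0,1\}$ and $j,j_0,j_1\in\mathbb Z_3$.

**Lemma 5.3.** $\mathcal R_{\mathrm{cyc}}$ has a mirror system.

*Proof.* For a point $(t,p)$ of phase $\varphi$, let $\pi=t\bmod2$ and put

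$$\mathit{turn}_\varphi=P^\pi_0,\qquad M_\varphi=P^\pi_{2(t-p)},\qquad\mathit{step}_\varphi=E_{j_0,j_1}\ \text{ with }\ j_\pi=2(t-p),\ \ j_{1-\pi}=2p+1 .$$

The subscripts are taken modulo $3$, so these roles depend only on $\varphi$.

Fix $\pi$. No axiom produces new $E$-pairs, and no axiom connects the roles $P^0_j$ with the roles $P^1_j$. Hence no $P^\pi$-pair of the closure spans a turn out of a row of parity $1-\pi$. It suffices to consider two rows $t$ and $t+1$ with $t\equiv\pi\pmod2$.

Write $\ell_i=(t,t-i)$ and $r_j=(t+1,j)$, so that $r_i$ is the mirror of $\ell_i$. We claim that the $P^\pi$-pairs on these rows are exactly the following.

| pair | strong for subscript | weak for subscripts |
|---|---|---|
| $(\ell_i,\ell_{i-1})$ | none | $2i$ |
| $(r_i,r_{i+1})$ | none | $2i+1$ |
| $(\ell_i,r_i)$ | $2i$ | $2i,\ 2i+1$ |
| $(\ell_i,r_{i+1})$ | $2i+1$ | $2i+1,\ 2i+2$ |

All entries are derivable. The first two lines come from the step edges, and $(\ell_0,r_0)$ is the turn edge. If $(\ell_i,r_i)$ is strong for $2i$, it is weak for $2i+1$. Composing it with $(r_i,r_{i+1})$ makes $(\ell_i,r_{i+1})$ strong for $2i+1$, and so weak for $2i+2$. If $i<t$, composing $(\ell_{i+1},\ell_i)$ with this pair makes $(\ell_{i+1},r_{i+1})$ strong for $2i+2$.

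The table is closed under the inclusions. Transitivity applies only to consecutive pairs that share a weak subscript. Besides the two compositions just used, there are four ways for listed pairs to be consecutive.

- Two edges of row $t$ have subscripts that differ by $2$.
- Two edges of row $t+1$ have subscripts that differ by $2$.
- The edge $(\ell_{i+1},\ell_i)$ has subscript $2i+2$, whereas $(\ell_i,r_i)$ has $2i$ and $2i+1$.
- The pair $(\ell_i,r_{i+1})$ has subscripts $2i+1$ and $2i+2$, whereas $(r_{i+1},r_{i+2})$ has $2i+3$.

In none of these cases is a subscript shared modulo $3$. This proves the claim.

The role $M_\varphi$ at $\ell_i$ is $P^\pi_{2i}$. By the table, its only weak successor outside row $t$ is $r_i$. ∎

Lemmas 5.2 and 5.3 give the following.

**Theorem 5.4.** *Consistency in $\mathrm f_{KD}$-$\mathcal{SHIN}^g$ is undecidable. This holds for the fixed RBox $\mathcal R_{\mathrm{cyc}}^U$, which contains only transitivity axioms of degree $1$ and inclusions of degree $1/2$ or $1$ between role names. The TBox can be empty and the ABox a single assertion $(a:C)\ge1$ with $C$ in $\mathcal{ALC}$. The same is true over the truth values $\{0,1/2,1\}$.*

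### 5.3 Regular Role Chains

By Theorem 4.7, cycles in the role graph are essential to this result. Once other chain axioms are allowed, the usual restriction on cycles no longer suffices.

A set of chain axioms without inverses is *regular* if there is a strict partial order $\prec$ on role names such that every axiom has one of the forms

$$SS\sqsubseteq S,\qquad w\sqsubseteq S,\qquad wS\sqsubseteq S,\qquad Sw\sqsubseteq S,$$

where each role in $w$ is $\prec S$ (Horrocks, Kutz, & Sattler, 2006). This is the condition behind the decidability of $\mathcal{SROIQ}$ and OWL 2. Call a graded RBox regular if it becomes regular when its degrees are erased.

Let $\mathcal R_{\mathrm{reg}}$ consist of the following axioms over role names $A,B,E,S$:

$$\langle AS\sqsubseteq S\ge1\rangle,\quad\langle SA\sqsubseteq S\ge1\rangle,\quad\langle BS\sqsubseteq S\ge\tfrac12\rangle,\quad\langle SB\sqsubseteq S\ge\tfrac12\rangle,\quad\langle E\sqsubseteq S\ge\tfrac12\rangle .$$

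**Lemma 5.5.** $\mathcal R_{\mathrm{reg}}$ has a mirror system.

*Proof.* For every phase put $\mathit{step}_\varphi=BBAA$, $\mathit{turn}_\varphi=E$ and $M_\varphi=S$. Each $S$-pair of the closure spans exactly one turn. Fix a turn, and write $[i,j]$ for the pair that starts $i$ edges before it and ends $j$ edges after it. Read outwards from the turn, the labels are $AABB\,AABB\cdots$ on the left and $BBAA\,BBAA\cdots$ on the right.

Derivations start from the weak pair $[0,0]$. A weak pair may absorb an adjacent $A$-edge, giving a strong pair. A strong pair may also absorb an adjacent $B$-edge, giving a weak pair. The possibilities, as far as the edges exist, are as follows.

| pair | status | extension to the left | extension to the right |
|---|---|---|---|
| $[0,0]$ | weak | $[1,0]$, strong | none |
| $[1,0]$ | strong | $[2,0]$, strong | $[1,1]$, weak |
| $[1,1]$ | weak | $[2,1]$, strong | none |
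| $[2,0]$ | strong | $[3,0]$, weak | $[2,1]$, weak |
| $[2,1]$ | strong | $[3,1]$, weak | $[2,2]$, weak |
| $[3,0]$, $[3,1]$ | weak | none | none |

At the weak pair $[2,2]$, the remaining labels are those seen from $[0,0]$ with left and right exchanged. So the table repeats, with the two sides exchanged each time. Consequently every $[2m,2m]$ within the two rows is $S$-weak, and every $S$-weak pair $[i,j]$ has $|i-j|\le3$.

A pair joins two points iff $i$ and $j$ are both multiples of $4$. Such a pair is therefore $S$-weak iff $i=j$, that is, iff it joins a point to its mirror. ∎

The RBox $\mathcal R_{\mathrm{reg}}^U$ is regular, with $A,B,E$ placed below $S$ and $U$. Lemma 5.2 gives our last result.

**Theorem 5.6.** *There is a fixed regular RBox of Kleene–Dienes graded chain axioms, of degrees $1/2$ and $1$ and without inverse roles, with respect to which consistency of $\{(a:C)\ge1\}$ is undecidable for $\mathcal{ALC}$ concepts $C$. The same is true over the truth values $\{0,1/2,1\}$.*

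## 6. Related Work

Straccia (2004) introduced the translation of fuzzy DLs into classical ones by cuts. Bobillo, Delgado and Gómez-Romero (2006) extended it to fuzzy $\mathcal{SHOIN}$ with graded inclusions and ungraded transitivity. Together with the classical bounds (Tobies, 2001), this accounts for the known entries of our table. Lemma 4.1 adapts their construction. For $\mathcal{SHI}$ over finite residuated lattices, Borgwardt and Peñaloza (2013) likewise obtain the classical ExpTime bound. Theorems 4.7 and 5.4 show that this agreement with classical complexity ends at graded transitivity. We know of no earlier lower bound beyond ExpTime for these axioms. Degrees of transitivity defined by an implication are also studied for individual fuzzy relations (Li, Yao, & Duan, 2026).

Graded chain axioms appear in fuzzy versions of $\mathcal{SROIQ}$ (Bobillo & Straccia, 2011; Borgwardt, Mailis, Peñaloza, & Turhan, 2016). Bobillo, Delgado, Gómez-Romero and Straccia (2012) infer the decidability of a fuzzy $\mathcal{SROIQ}$ combining Gödel and Zadeh operators from a crisp representation. Theorem 5.6 shows that no such conclusion can cover Kleene–Dienes graded chains if regularity is required only of the fuzzy RBox. The translation remains faithful, but its output need not be regular. Our results do not affect logics that grade role axioms with the Gödel implication (Bobillo et al., 2007; Borgwardt & Peñaloza, 2017).

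Fuzzy DLs are known to be undecidable for many t-norms other than the minimum in the presence of general concept inclusions (Borgwardt, Distel, & Peñaloza, 2015). Vidal (2021) proves related results for transitive many-valued modal logics. Those proofs store unbounded information in truth degrees, whereas our undecidability proofs need only three degrees.

Several of our tools are classical. The elimination of role axioms by automata in Lemma 4.3 follows Horrocks and Sattler (2004), Demri and de Nivelle (2005) and Kazakov (2008). Kazakov also proves 2ExpTime-hardness for regular RBoxes, using chain axioms other than transitivity. Storing configurations in the leaves of binary trees is standard (see Lutz, 2008). Non-regular role axioms are known to cause undecidability (Baldoni, Giordano, & Martelli, 1998). The idea of folding a path into a grid comes from the undecidability of dynamic logic with the program $\{a^nba^n\}$ (Harel, Pnueli, & Stavi, 1983; Harel, Kozen, & Tiuryn, 2000). The new ingredients are the three RBoxes $\mathcal R_k$, $\mathcal R_{\mathrm{cyc}}$ and $\mathcal R_{\mathrm{reg}}$, and the analysis of stratified RBoxes in Lemma 4.2.

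## 7. Conclusions and Future Work

The decidability of $\mathrm f_{KD}$-$\mathcal{SHIN}$ depends on how its role axioms are read, as well as on its choice of fuzzy operators. Under the Kleene–Dienes implication, inclusions can be graded at no cost in complexity, and transitivity can be graded at the cost of exactly one exponential. Grading both without restriction makes consistency undecidable.

Two questions remain. First, stratification is a sufficient condition, and we have not characterized the individual RBoxes for which consistency is decidable. Second, our 2ExpTime lower bound uses inverse roles, and we leave open whether they can be avoided.

## References

Baldoni, M., Giordano, L., & Martelli, A. (1998). A tableau calculus for multimodal logics and some (un)decidability results. In *Proc. TABLEAUX*.

Berger, R. (1966). The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66.

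Bobillo, F., Delgado, M., & Gómez-Romero, J. (2006). A crisp representation for fuzzy SHOIN with fuzzy nominals and general concept inclusions. In *Proc. URSW*.

Bobillo, F., Delgado, M., & Gómez-Romero, J. (2007). Optimizing the crisp representation of the fuzzy description logic SROIQ. In *Proc. URSW*, CEUR 327.

Bobillo, F., Delgado, M., Gómez-Romero, J., & Straccia, U. (2012). Joining Gödel and Zadeh fuzzy logics in fuzzy description logics. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 20.

Bobillo, F., & Straccia, U. (2011). Fuzzy ontology representation using OWL 2. *International Journal of Approximate Reasoning*, 52. arXiv:1009.3391.

Borgwardt, S., Distel, F., & Peñaloza, R. (2015). The limits of decidability in fuzzy description logics with general concept inclusions. *Artificial Intelligence*, 218.

Borgwardt, S., Mailis, T., Peñaloza, R., & Turhan, A.-Y. (2016). Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. *Journal on Data Semantics*, 5. arXiv:1508.02626.

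Borgwardt, S., & Peñaloza, R. (2013). The complexity of lattice-based fuzzy description logics. *Journal on Data Semantics*, 2.

Borgwardt, S., & Peñaloza, R. (2017). Algorithms for reasoning in very expressive description logics under infinitely valued Gödel semantics. *International Journal of Approximate Reasoning*, 83.

Chandra, A., Kozen, D., & Stockmeyer, L. (1981). Alternation. *Journal of the ACM*, 28.

Demri, S., & de Nivelle, H. (2005). Deciding regular grammar logics with converse through first-order logic. *Journal of Logic, Language and Information*, 14.

Harel, D., Kozen, D., & Tiuryn, J. (2000). *Dynamic Logic*. MIT Press.

Harel, D., Pnueli, A., & Stavi, J. (1983). Propositional dynamic logic of nonregular programs. *Journal of Computer and System Sciences*, 26.

Horrocks, I., Kutz, O., & Sattler, U. (2006). The even more irresistible SROIQ. In *Proc. KR*.

Horrocks, I., & Sattler, U. (2004). Decidability of SHIQ with complex role inclusion axioms. *Artificial Intelligence*, 160.

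Kazakov, Y. (2008). RIQ and SROIQ are harder than SHOIQ. In *Proc. KR*.

Li, D., Yao, Y., & Duan, J. (2026). Measuring and aggregating ε-T-transitive fuzzy relations. arXiv:2605.00045.

Lutz, C. (2008). The complexity of conjunctive query answering in expressive description logics. In *Proc. IJCAR*.

Stoilos, G., Stamou, G., Pan, J. Z., Tzouvaras, V., & Horrocks, I. (2007). Reasoning with very expressive fuzzy description logics. *Journal of Artificial Intelligence Research*, 30, 273–320. arXiv:1111.0039.

Straccia, U. (2004). Transforming fuzzy description logics into classical description logics. In *Proc. JELIA*.

Straccia, U. (2005). Towards a fuzzy description logic for the Semantic Web. In *Proc. ESWC*.

Tobies, S. (2001). *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. Ph.D. thesis, RWTH Aachen. arXiv:cs/0106031.

Vidal, A. (2021). On transitive modal many-valued logics. *Fuzzy Sets and Systems*, 407.
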